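\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\wA}{\widehat{A}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}

\begin{document}

\title{On ergodic Ornstein-Uhlenbeck drifts with barely more than $d$ non-zero entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
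\maketitle

\begin{abstract}
\noindent The drift matrix of an ergodic $d$-dimensional Ornstein-Uhlenbeck process has at least $d$ non-zero entries. We ask how many more must be allowed before the factor $\log d$ in the error bounds for Lasso and Dantzig estimators becomes unavoidable. For drifts with at most $d+k$ entries, $k\leq d^{1/3}$, and any observation time $T$, we show that the minimax prediction error has order $(d+\nu\log d)/T$, where $\nu$ is the largest number of off-diagonal entries compatible with ergodicity. We prove that $\nu$ grows faster than any power of $k$, by constructing irreducible stable matrices with only $d+\exp(O(\sqrt{\log d}))$ entries. Thus the rate passes from $d/T$ to $d\log d/T$ while $k$ is still $d^{o(1)}$. The transition needs $k$ of order at least $\log d$, and showing that it needs more than every power of $\log d$ would separate the permanent from the determinant.
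\end{abstract}

\section{Introduction} \label{sec1}

Diffusions with many components are used to describe networks, for instance of banks, in which every unit reacts to a few others. The standard test case for statistical methods in this area is the $d$-dimensional Ornstein-Uhlenbeck process
\begin{equation} \label{OU}
dX_t=-A_0X_t\,dt+dW_t,
\end{equation}
driven by a standard Brownian motion $W$ and observed in its stationary regime on $[0,T]$. We call a non-zero off-diagonal entry of the unknown matrix $A_0$ an \textit{interaction}.

Estimation of $A_0$ was studied by Ga\"iffas and Matulewicz \cite{GM19} under row sparsity, and by Cio\l{}ek, Marushkevych and Podolskij \cite{CMP20} when $A_0$ has at most $s_0$ non-zero entries. For large $T$, the latter authors bound the prediction error of the Lasso and Dantzig estimators by $s_0\log d/T$ times a constant that depends on the stationary law. Dexheimer and Strauch \cite{DS22} refined the logarithm to $\log(ed^2/s_0)$. As in regression, this factor is the price of not knowing where the entries are.

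It is observed in \cite{CMP20} that ergodicity forces $s_0\geq d$. It also constrains the positions of the entries: when $s_0=d$ the matrix must be diagonal, and there is nothing to locate. The minimax lower bounds of \cite{DS22,GM19} rest on matrices that have a full diagonal and of the order of $s_0$ further entries, which are not available when $s_0=d+o(d)$. This leads to our question. \textit{If $s_0=d+k$, how large must $k$ be before the rate $d\log d/T$ is unavoidable?} One may expect that $d$ entries are spent on stability and that only the other $k$ have to be located. The rate would then be $(d+k\log d)/T$, and $k$ would have to be of order $d$.

We show that this is far from the truth. Let $\nu(d,k)$ be the largest number of interactions in an ergodic drift with at most $d+k$ entries. For $k\leq d^{1/3}$ and every $T>0$ we prove that the minimax prediction error has order $(d+\nu(d,k)\log d)/T$, with universal constants. The core of the paper is the bound
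\[
\nu(d,k)\geq c\min\{d,k^{c\log k}\}.
\]
It implies that the full factor $\log d$ is needed as soon as $k\geq\exp(C\sqrt{\log d})$. In contrast, the rate is $d/T$ for $k\leq\log_2(d/\log d)$. We do not locate the transition inside this window, but we identify an obstacle to doing so: a proof that it occurs beyond every power of $\log d$ would imply Valiant's conjecture \cite{V79} on the permanent and the determinant over $\R$.

The closest earlier work on $\nu(d,k)$ comes from combinatorial matrix theory and concerns the least number $m_n$ of non-zero entries in an irreducible stable matrix of order $n$. Grundy, Olesky and van den Driessche \cite{GOD12} proved that $m_n\leq 2n-1-\lfloor n/3\rfloor$ for $n\geq7$, the value $m_7=11$ was found in \cite{HLPS18}, and Cavers \cite{C21} conjectured that $m_n\geq\lceil 3n/2\rceil$. Conditions for a support to carry a stable matrix are studied in \cite{B13,PRP26}. We obtain
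\[
m_n\leq n+\exp\big(C\sqrt{\log n}\big),
\]
so the excess $m_n-n$, conjectured to be linear, is eventually smaller than any positive power of $n$. Our construction borrows three ideas. The first is the three-copy recursion for parametric shortest paths of Carstensen \cite{C83} and Mulmuley and Shah \cite{MS01}, which we redesign so that the optimal paths realise consecutive integers. The second is to route paths along straight lines and to penalise changes of slope, as in \cite{CE06,GR19}. The third is stabilisation on separated time scales, which goes back to Fisher and Fuller \cite{FF58}.

Section \ref{sec2} introduces the minimax risk and the quantity $\nu(d,k)$. Stable matrices with few entries are the subject of Section \ref{sec3}, and the statistical results follow in Section \ref{sec4}. The longer proofs are deferred to Section \ref{sec5}.

\section{The model, notation and basic quantities} \label{sec2}

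\subsection{Notation}
We write $\|A\|_0$ for the number of non-zero entries of a matrix $A$, $\|A\|_\infty$ for their largest modulus, and $\preceq$ for the order on Hermitian matrices. A real square matrix $A$ is \textit{stable} if all its eigenvalues have positive real parts, and \textit{Hurwitz} if $-A$ is stable. The graph of $A$ has an edge $u\to v$ of weight $A_{vu}$ whenever $A_{vu}\neq0$. Its strongly connected components are called the \textit{components} of $A$, and $A$ is \textit{irreducible} if there is only one. The spectrum of $A$ is the union of the spectra of the diagonal blocks given by its components. For a process $Y$ we set $\|Y\|_{L^2}^2:=T^{-1}\int_0^T|Y_t|^2dt$. In estimates, $c,C,d_0$ denote positive universal constants, which may change from line to line, and $\asymp$ means equality up to such constants.

\subsection{The setting and the minimax risk}
We work under the assumption of \cite{CMP20}:

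\medskip
\noindent (H) The matrix $A_0$ is stable and diagonalisable over $\mathbb C$.
\medskip

\noindent The process $X$ is the stationary solution of \eqref{OU}, defined for all $t\in\R$ by means of a two-sided Brownian motion. In particular $X_t\sim\cN(0,C_\infty)$ with $C_\infty=\int_0^\infty e^{-sA_0}e^{-sA_0^\top}ds$. For an integer $k\geq0$ let $\cA(d,k)$ be the set of $d\times d$ matrices that satisfy (H) and have at most $d+k$ non-zero entries. The minimax prediction error is
\[
\cR_T(d,k):=\inf\Big\{x>0:\ \text{some estimator }\wA\text{ satisfies}\sup_{A_0\in\cA(d,k)}\P_{A_0}\big(\|(\wA-A_0)X\|_{L^2}^2>x\big)\leq\frac14\Big\},
\]
where an estimator is any measurable matrix-valued function of $(X_t)_{t\in[0,T]}$.

\subsection{The number of interactions}
Let $\nu(d,k)$ be the largest number of interactions of a matrix in $\cA(d,k)$. Since a stable matrix $A$ is invertible, there is a permutation $\sigma$ with
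\begin{equation} \label{sigma}
A_{i\sigma(i)}\neq0\qquad\text{for all } i.
\end{equation}
The next lemma is elementary. Its second part rests on the well known necessary condition for stability in terms of disjoint cycles (see \cite{B13}).

\begin{lem} \label{lemBasic}
(i) Every stable matrix can be approximated by matrices with the same support that are stable and have distinct eigenvalues. In particular, these satisfy (H).

(ii) It holds that $\nu(d,k)\leq 2^{k+1}+k$.
\end{lem}

\begin{proof}
(i) Consider the linear space of matrices whose support is contained in that of $A$. It contains a matrix with distinct eigenvalues: keep only the entries \eqref{sigma}, and make them equal to a different positive constant on each cycle of $\sigma$. Hence the discriminant of the characteristic polynomial is non-zero on a dense subset of this space.

(ii) Consider a component with $n\geq2$ vertices and $n+\kappa$ edges. All coefficients of its characteristic polynomial are non-zero, so for each $j=0,\ldots,n$ it contains a union of disjoint cycles with $j$ edges. These are distinct elements of the binary cycle space of the underlying multigraph, which has dimension $\kappa+1$. Thus $n+1\leq2^{\kappa+1}$, and $\kappa\geq1$. The numbers $\kappa$ add up to at most $k$, so these components have at most $2^{k+1}$ vertices in total. Every other vertex carries a diagonal entry, and the bound follows.
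\end{proof}

\section{Stable matrices with few entries} \label{sec3}

In this section we bound $m_n-n$ by the size of certain acyclic graphs that generate polynomials resembling $\sum_jq^{j^2}w^j$. For small $q>0$ such polynomials have only negative roots in $w$.

\subsection{Programs} \label{sec3.1}
The \textit{defect} of a monomial $q^cw^j$, $c,j\in\Z$, is the number $c-j^2$. A real Laurent polynomial $f(q,w)$ is \textit{admissible} if all its monomials have non-negative defect and those of defect zero have positive coefficients. It \textit{covers} $j$ if it contains $q^{j^2}w^j$. A sum of admissible polynomials is admissible and covers whatever a summand covers. For $t\in\Z$ the \textit{translate}
\[
f^{[t]}(q,w):=q^{t^2}w^tf(q,q^{2t}w)
\]
is admissible along with $f$, because defects are preserved. It covers $j+t$ if $f$ covers $j$.

A \textit{program} is a directed graph on $\{1,\ldots,H\}$ whose edges $i\to i'$ satisfy $i<i'$, and in which vertex $i$ carries a monomial $\gamma_iq^{c_i}w^{\ell_i}$ with $\gamma_i\in\R$, $c_i,\ell_i\in\Z$ and $\ell_i\geq1$. Its \textit{value} is the sum, over all paths from $1$ to $H$, of the product of the monomials on the path. For an integer $L\geq1$ let $\tau(L)$ be the least integer $S$ for which some program with
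\begin{equation} \label{size}
H\leq S,\qquad\sum_i\ell_i\leq SL,\qquad\sum_i|c_i|\leq S^2L^2
\end{equation}
has an admissible value that covers $2L$ consecutive integers. To bound $\tau(L)$ we may use a less rigid format.

\begin{lem} \label{lemNorm}
Let $K\geq2$. Consider an acyclic graph with a source, a sink and at most $K$ edges, each carrying a monomial $\gamma q^cw^\ell$ with $|\ell|\leq KL$ and $|c|\leq KL^2$. Let $f$ be the sum of the products of these monomials over all paths from source to sink. If $f$ is admissible and covers $2L$ consecutive integers, then $\tau(L)\leq K^C$.
\end{lem}

\begin{proof}
Discard the vertices that lie on no such path, and number the others $1,\ldots,H$ so that the edges increase. Put $\Lambda=KL+2$ and $t=(H-1)\Lambda+1\leq 3K^2L$. Subdivide each edge $i\to i'$ by a new vertex carrying $\gamma q^{c+2t\ell}w^{\ell+(i'-i)\Lambda-1}$. Let the source carry $q^{t^2}w$ and the other old vertices carry $w$. After renumbering, this is a program with value $f^{[t]}$ that satisfies \eqref{size} with $S\leq K^C$.
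\end{proof}

We also consider the following statement. Valiant's conjecture over $\R$ asserts that it is false.

\medskip
\noindent (P) The permanent of order $n$ is the determinant of a matrix of order $n^{O(1)}$ whose entries are real affine functions of the variables.

\begin{prop} \label{propTau}
(i) For all $L\geq1$ it holds that $\tau(L)\leq\exp(C\sqrt{\log 2L})$.

(ii) If (P) holds, there is a constant $C'$ such that $\tau(L)\leq(\log 4L)^{C'}$ for all $L\geq1$.
\end{prop}

\begin{proof} See Section \ref{sec5.1}. \end{proof}

Part (i) is proved with non-negative coefficients $\gamma_i$. Among such programs it is optimal up to the value of $C$, by Gusfield's bound $H^{O(\log H)}$ on the number of pieces of a parametric shortest path (see \cite{GR19}).

\subsection{From programs to stable matrices} \label{sec3.2}
In the graph of a matrix, a chain of $\ell$ vertices multiplies a signal by $z^{-\ell}$ in the frequency domain, and it costs only one entry per vertex. A program therefore gives a sparse matrix with many negative eigenvalues. However, its chains also produce a much larger number of zero eigenvalues. We shall avoid these by borrowing the chains from a smaller Hurwitz matrix that runs on a slower time scale. For this to be repeated, each step must create more vertices than it borrows, and so many translates of a program have to share the same chains.

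A \textit{relay} is an acyclic graph whose vertices have positive integer lengths, together with a set of \textit{entrances} and a set of \textit{exits}. Each entrance or exit is attached to a vertex and has a positive integer \textit{offset}. Edges, entrances and exits carry weights of the form $\gamma q^c$. The length of a path is the sum of the lengths of its vertices, and the \textit{depth} of a vertex is the largest length of a path ending there. A \textit{route} consists of an entrance, an exit and a path from the vertex of the former to that of the latter. If the offsets are $a,a'$ and the path has length $\ell$, the route contributes $w^{a+a'+\ell}$ times the product of its weights. The \textit{value} of the relay is the sum over all routes.

\begin{lem} \label{lemShare}
Let a program satisfying \eqref{size} have admissible value $f$. Let $M\geq1$ be an integer and let $\cU$ be a set of at most $M^2$ consecutive positive integers. Then there is a relay with the following properties.
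\begin{itemize}
\item[(i)] It has at most $360S^5M$ vertices, all of depth at most $SL$.
\item[(ii)] It has at most $2S^2M^2$ edges, entrances and exits, and all offsets belong to $\{Lu:u\in\cU\}$.
\item[(iii)] Its value is admissible, and covers $2Lu+j$ whenever $u\in\cU$ and $f$ covers $j$.
\end{itemize}
\end{lem}

\begin{proof} See Section \ref{sec5.2}. \end{proof}

The point is that $M^2$ translates are obtained from a number of vertices that is linear in $M$. This leads to the main result of the section.

\begin{theo} \label{thmStable}
Let $n\geq2$ and $S:=\max\{\lceil\log_2n\rceil,\tau(1),\ldots,\tau(n)\}$. Then there is an irreducible stable matrix of order $n$ with at most $n+CS^{19}$ non-zero entries.
\end{theo}

\begin{proof} See Section \ref{sec5.3}. \end{proof}

\begin{cor} \label{corNu}
For all $n,d\geq2$ and $k\geq1$ it holds that
\[
m_n\leq n+\exp\big(C\sqrt{\log n}\big)\qquad\text{and}\qquad\nu(d,k)\geq c\min\{d,k^{c\log k}\}.
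\]
If (P) holds, then $m_n-n$ is bounded by a polynomial in $\log n$.
\end{cor}

\begin{proof}
The bounds on $m_n$ follow from Theorem \ref{thmStable} and Proposition \ref{propTau}. An irreducible matrix of order $n\geq2$ has at least $n$ interactions. Adding an identity block and using Lemma \ref{lemBasic}(i), we see that $\nu(d,k)\geq n$ whenever $2\leq n\leq d$ and $m_n\leq n+k$. This gives the bound on $\nu(d,k)$ for large $k$. For bounded $k$ it follows from $\nu(d,1)\geq1$.
\end{proof}

Such matrices necessarily mix slowly. Let $A\in\cA(d,k)$, and let $\mathfrak r_0$ be the smallest real part of an eigenvalue. Suppose that the components with more than one vertex contain $n$ vertices in total. They carry at most $k$ diagonal entries, so their trace gives $n\mathfrak r_0\leq k\|A\|_\infty$. Hence $A$ has at most $(1+\|A\|_\infty/\mathfrak r_0)k$ interactions. The naive count from the introduction is thus correct when $\|A\|_\infty/\mathfrak r_0$ is bounded, but not under (H) alone.

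\section{Minimax bounds for the prediction error} \label{sec4}

We now show that $\nu(d,k)$ determines the minimax risk.

\subsection{The upper bound} \label{sec4.1}
For $1\leq i\leq d$ and a non-empty set $J\subset\{1,\ldots,d\}$ write $X^J=(X^j)_{j\in J}$ and
\[
Q_i(J):=\Big(\int_0^TX_t^JdW_t^i\Big)^\top\Big(\int_0^TX_t^J(X_t^J)^\top dt\Big)^{-1}\Big(\int_0^TX_t^JdW_t^i\Big).
\]
The inverse exists almost surely, since every non-zero linear combination of the coordinates has positive quadratic variation. The class $\cA(d,k)$ gives no control of $\mathfrak r_0$ or $C_\infty$, so the concentration bounds of \cite{CMP20} are not uniform over it. The following estimate is crude in $|J|$, but it is uniform.

\begin{prop} \label{propSelf}
Let $A_0$ be stable and $r=|J|$. Then for all $T>0$ and $u\geq0$ it holds that
\[
\P\big(Q_i(J)>Cr^2(r+u)\big)\leq e^{-u}.
\]
\end{prop}

\begin{proof} See Section \ref{sec5.4}. \end{proof}

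\begin{theo} \label{thmUpper}
For $d\geq d_0$, $0\leq k\leq d^{1/3}$ and $T>0$ it holds that
\[
\cR_T(d,k)\leq C\,\frac{d+\nu(d,k)\log d}{T}.
\]
\end{theo}

\begin{proof}
Write $\nu=\nu(d,k)$. Let $\wA$ minimise the negative log-likelihood
\[
\int_0^T(AX_t)^\top dX_t+\frac12\int_0^T|AX_t|^2dt
\]
over all $A$ whose support is contained in that of a member of $\cA(d,k)$. Fix such a member $A_1$ for $\wA$, and let $J_i$ be the union of the supports of the $i$th rows of $A_0$ and $A_1$. Comparing $\wA$ with $A_0$ and applying the Cauchy-Schwarz inequality we get
\[
\frac T2\|(\wA-A_0)X\|_{L^2}^2\leq\Big|\int_0^T((\wA-A_0)X_t)^\top dW_t\Big|\leq\sqrt T\,\|(\wA-A_0)X\|_{L^2}\Big(\sum_iQ_i(J_i)\Big)^{1/2}.
\]
By Proposition \ref{propSelf} and Markov's inequality, $\sum_iQ_i(\{i\})\leq Cd$ with probability at least $7/8$. By a union bound with $u=3|J|\log d$, with probability at least $7/8$ we have $Q_i(J)\leq C|J|^3\log d$ for all $i$ and $J$.

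At most $2\nu$ rows satisfy $J_i\neq\{i\}$. By \eqref{sigma} we have $|J_i|\leq2+e_i$ with $e_i\geq0$ and $\sum_ie_i\leq2k$. Hence, with probability at least $3/4$,
\[
T\|(\wA-A_0)X\|_{L^2}^2\leq4\sum_iQ_i(J_i)\leq C\big(d+(\nu+k^3)\log d\big).
\]
Since $k^3\leq d$, Corollary \ref{corNu} gives $k^3\leq C\nu$, and the claim follows.
\end{proof}

This estimator searches over supports, and we make no claim about its computational cost.

\subsection{The lower bound and the transition} \label{sec4.2}
A matching lower bound does not follow from counting supports. The process is stationary and $C_\infty$ may be very ill-conditioned, so the single vector $X_0$ could reveal the graph. We use diagonal similarities, which preserve both support and spectrum, to conceal it.

\begin{theo} \label{thmLower}
For $d\geq d_0$, $0\leq k\leq d^{1/3}$ and $T>0$ it holds that
\[
\cR_T(d,k)\geq c\,\frac{d+\nu(d,k)\log d}{T}.
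\]
\end{theo}

\begin{proof} See Section \ref{sec5.5}. \end{proof}

We can now answer the question from the introduction.

\begin{cor} \label{corMain}
Let $d\geq d_0$, $0\leq k\leq d^{1/3}$ and $T>0$.
\begin{itemize}
\item[(i)] If $k\leq\log_2(d/\log d)$, then $\cR_T(d,k)\asymp d/T$.
\item[(ii)] If $k\geq\exp(C\sqrt{\log d})$, then $\cR_T(d,k)\asymp d\log d/T$.
\item[(iii)] If (P) holds, there is a constant $C'$ such that $\cR_T(d,k)\asymp d\log d/T$ whenever $k\geq(\log d)^{C'}$.
\end{itemize}
\end{cor}

\begin{proof}
In case (i), Lemma \ref{lemBasic}(ii) gives $\nu(d,k)\log d\leq3d$. In the other cases $m_d\leq d+k$ by Corollary \ref{corNu}, and so $d\leq\nu(d,k)\leq2d$. Now apply Theorems \ref{thmUpper} and \ref{thmLower}.
\end{proof}

As $\cR_T(d,k)$ increases with $k$, the lower bound in (ii) persists for $k>d^{1/3}$. In particular, no estimator improves on the order $s_0\log d/T$ uniformly under (H) when $d+\exp(C\sqrt{\log d})\leq s_0\leq2d$.

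\section{Proofs} \label{sec5}

\subsection{Proof of Proposition \ref{propTau}} \label{sec5.1}
(i) Fix an integer $r\geq1$ and put $b=20r$. We construct acyclic graphs $\cG_m$, $m\geq0$, with $r$ inputs and $r$ outputs, both indexed by $0,\ldots,r-1$. Each edge carries three integers. For a path from input $a$ to output $o$ we denote their totals by $j,c,p$, and we set $\Delta=c-j^2$. The purpose of $p$ is to track the product $aj$. The graphs will have two properties.
\begin{itemize}
\item[(a)] Every such path satisfies $\Delta\geq0$ and $|p-aj|\leq r\Delta$. If $\Delta=0$, then $o=a$.
\item[(b)] For every input $a$ and every $j\in E_m:=\{2\sum_{i=0}^{m-1}x_i(3b)^i:\ x_i\in\{0,\ldots,r-1\}\}$ there is a path from $a$ with first total $j$ and $\Delta=0$.
\end{itemize}
The graph $\cG_0$ joins input $a$ to output $a$ by an edge carrying zeros.

To build $\cG_m$ we take, for each $\kappa\in\{0,1\}$, three copies of $\cG_{m-1}$. All outputs of the first copy are joined to all inputs of the second, and all outputs of the second to all inputs of the third. The new input $a$ is joined to input $a$ of the first copy, and output $o$ of the third copy is joined to the new output $o$. A path is then described by $\kappa$ and by three paths in $\cG_{m-1}$, with data $(a_i,o_i,j_i,c_i,p_i,\Delta_i)$, $i=1,2,3$. Put
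\begin{gather*}
y_1=-a_1,\qquad y_2=2(a_2+r\kappa),\qquad y_3=-a_3,\qquad y=y_1+y_2+y_3,\\
x=a_2+r\kappa-o_1,\qquad x'=o_2+r\kappa-a_3.
\end{gather*}
We choose the integers on the edges so that
\begin{align*}
j&=b(j_1+j_2+j_3)+y,\\
c&=3b^2(c_1+c_2+c_3)+6b(-p_1+2p_2+2r\kappa j_2-p_3)+2x^2+2x'^2,\\
p&=3bp_1+2o_1x.
\end{align*}
This is possible because each term is either a fixed multiple of a total within one copy or a function of a single connecting edge.

Let us verify (a). By induction, the term of $c$ with the factor $6b$ equals $6b\sum_iy_ij_i+e$, where $|e|\leq12br\sum_i\Delta_i$. Expanding $j^2$ we obtain
\begin{align*}
\Delta&=3b^2\sum_i\Delta_i+\sum_{i<i'}\Big(b^2(j_i-j_{i'})^2+2b(y_i-y_{i'})(j_i-j_{i'})\Big)+e+2x^2+2x'^2-y^2,\\
p-a_1j&=3b(p_1-a_1j_1)+ba_1(2j_1-j_2-j_3)+2o_1x-a_1y.
\end{align*}
Consider the non-negative integer $\Gamma=\sum_i\Delta_i+\sum_{i<i'}(j_i-j_{i'})^2$, and note that $|y_i-y_{i'}|\leq5r$, $|y|\leq4r$ and $|x|\leq2r$. If $\Gamma\geq1$, then
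\[
\Delta\geq(b^2-12br-16r^2)\Gamma=144r^2\Gamma>0,\qquad|p-a_1j|\leq3br\Gamma+8r^2\leq\Delta.
\]
If $\Gamma=0$, then $o_i=a_i$ for all $i$ and $y=x+x'$. Hence $\Delta=(x-x')^2=(a_1-o_3)^2$ and $p-a_1j=a_1(x-x')$. So (a) holds in both cases.

For (b), let $j'\in E_{m-1}$ and $0\leq x<r$, and write $a+x=a_2+r\kappa$ with $0\leq a_2<r$. In the three copies take paths with first total $j'$ and $\Delta_i=0$, starting from $a$, $a_2$ and $a$ respectively. Then $j=3bj'+2x$ and $\Delta=0$.

Induction also shows that $\cG_m$ has at most $(3\cdot6^m-2)r^2$ edges, and that the three integers on an edge are bounded in modulus by $(60r)^m$, $(60r)^{2m}$ and $r(60r)^m$. Add a source joined to all inputs and a sink joined to all outputs, and use the first two integers on each edge as the exponents of $w$ and $q$. By (a) and (b), the sum $f$ over all paths is admissible and covers $E_m$.

Every digit in base $60r$ has the form $2x+x_1+2rx_2$ with $0\leq x<r$, $0\leq x_1<2$ and $0\leq x_2<30$. Hence a sum of $60^m$ translates $f^{[t]}$ with $0\leq t<(60r)^m$ covers all integers in $[0,(60r)^m)$. Each translate is generated by the same graph, with modified exponents and one extra edge, and we place these graphs in parallel. Given $L$, take $m=\lceil\sqrt{\log2L}\rceil$ and $r=\lceil L^{1/m}\rceil$. Then $r\leq2e^m$ and $2L\leq(60r)^m\leq120^mL$. Lemma \ref{lemNorm} applies with $K=e^{Cm}$, which proves (i).

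\medskip
(ii) The polynomials
\[
\sum_{x\in\{0,1\}^m}\ \prod_{i=0}^{m-1}(1-x_i+x_iy_i)\prod_{i,i'=0}^{m-1}(1-x_ix_{i'}+x_ix_{i'}z_{ii'})
\]
in the variables $y_i,z_{ii'}$ are sums of formulas of polynomial size over a Boolean cube. By Valiant's completeness theorem \cite{V79}, they are permanents of matrices of order $m^{O(1)}$ whose entries are variables or real constants. By \cite{MV97}, a determinant is the sum over the paths of an acyclic graph of polynomial size whose edges carry matrix entries or constants. Under (P), our polynomials are therefore generated by acyclic graphs with $m^{O(1)}$ edges, each carrying a variable or a constant. The substitution $y_i=w^{2^i}$, $z_{ii'}=q^{2^{i+i'}}$ gives $\sum_{0\leq j<2^m}q^{j^2}w^j$. We choose $m$ with $2L\leq2^m<4L$ and apply Lemma \ref{lemNorm}. \qed

\subsection{Proof of Lemma \ref{lemShare}} \label{sec5.2}
Put $\beta=180S^3$ and $\lambda=9\beta MS^2L^2$. Write each $u\in\cU$ as
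\[
u=\min\cU+M(\beta v+\rho)+x,\qquad0\leq x<M,\quad0\leq\rho<\beta,\quad0\leq v\leq M.
\]
We build one relay for each $\rho$ and take their disjoint union. For fixed $\rho$ the vertices are the pairs $(i,\xi)$ with $1\leq i\leq H$ and $0\leq\xi<2SM$, and $(i,\xi)$ has length $\ell_i$. For each $u$ with this $\rho$ we lay a copy of the program along the line $\xi=x+iv$. It consists of the following items, which we label by $u$:
\begin{itemize}
\item an entrance at $(1,x+v)$ with offset $Lu$ and weight $\gamma_1q^e$, where
\[
e=2L^2u^2+c_1+4Lu\ell_1+\lambda\big(2v(x+v)+(H-1)v^2\big);
\]
\item for each edge $i\to i'$ of the program, an edge $(i,x+iv)\to(i',x+i'v)$ with weight $\gamma_{i'}q^e$, where $e=c_{i'}+4Lu\ell_{i'}+\lambda(i'-i)v^2$;
\item an exit at $(H,x+Hv)$ with offset $Lu$ and weight $q^e$, where $e=2L^2u^2-2\lambda v(x+Hv)$.
\end{itemize}
The end points of an edge determine its label. Properties (i) and (ii) are immediate.

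Consider a route whose entrance, edges and exit have labels $u_0$, $u_1,\ldots,u_m$ and $u'$, with slopes $v_0,\ldots,v_m$ and $v'$. It lies above a path $1=i_0<\cdots<i_m=H$ of the program. Put $\ell=\sum_s\ell_{i_s}$ and $c=\sum_sc_{i_s}$, let $(1,\xi)$ and $(H,\xi')$ be the end points of the route, and set
\[
D=\sum_{s=1}^m(i_s-i_{s-1})(v_s-v_0)^2,\qquad E=|v_0-v'|.
\]
The exponent of $w$ is $Lu_0+Lu'+\ell$. Since $\sum_s(i_s-i_{s-1})v_s=\xi'-\xi$, the defect of the route equals
\begin{equation} \label{defect}
L^2(u_0-u')^2+\Big[c-\ell^2+2L\sum_{s=0}^m(2u_s-u_0-u')\ell_{i_s}\Big]+\lambda\big(D+2(v_0-v')\xi'\big).
\end{equation}
If $D=E=0$, all slopes agree. Consecutive items share a vertex, so all labels agree as well. The routes with constant label $u$ add up to $f^{[2Lu]}$.

Now let $D+E\geq1$. Then $|2u_s-u_0-u'|\leq\beta M(2D+E)+2M\leq3\beta M(D+E)$. By \eqref{size}, the square bracket in \eqref{defect} is at least
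\[
-2S^2L^2-6\beta MSL^2(D+E)>-\lambda(D+E).
\]
We also have $|u_0-u'|\geq\beta ME/2$ and $0\leq\xi'<2SM$. Hence the defect is strictly larger than
\[
\tfrac14L^2\beta^2M^2E^2-5\lambda SME=\beta M^2L^2E\big(\tfrac14\beta E-45S^3\big)\geq0.
\]
Thus the value of the relay is $\sum_{u\in\cU}f^{[2Lu]}$ plus monomials of positive defect, which proves (iii). \qed

\subsection{Proof of Theorem \ref{thmStable}} \label{sec5.3}
We construct a Hurwitz matrix and change its sign at the end. A path in the graph of a matrix is called \textit{clean} if each of its vertices, except possibly the first, has exactly one incoming edge. Steps 1--3 establish the following assertion.

\medskip
\noindent $(*)$ \textit{Let $N$ be a power of two with $2\leq N\leq n$, and let $B$ be a Hurwitz matrix of order $n'$ that has a clean path on $N/2$ vertices. Then there is a Hurwitz matrix $G$ of order $n'+2N$ with $\|G\|_0\leq\|B\|_0+2N+CS^{17}$ that has a clean path on $N$ vertices. The graph of $G$ contains that of $B$ and a path through all the new vertices.}

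\medskip
\noindent\textit{Step 1: a relay.} Let $M$ be the power of two with $4320S^7\leq M<8640S^7$. If $N<M^2$ we use the empty relay. Otherwise, for each $L=1,2,4,\ldots,N/M^2$, we take a program as in the definition of $\tau(L)$ and apply Lemma \ref{lemShare} twice, to the sets
\[
\{1,\ldots,M^2-S-1\}\qquad\text{and}\qquad\{N/L-M^2+1,\ldots,N/L-S-1\}.
\]
The program covers $2L$ consecutive integers in $[1,SL]$. Therefore a set $\{u_1,\ldots,u_2\}$ gives a relay that covers all integers in $[2Lu_1+SL,2L(u_2+1)]$. In particular, our two relays cover all integers in
\[
[M^2L/2,M^2L]\qquad\text{and}\qquad[2N-M^2L,2N-M^2L/2].
\]
We form the disjoint union of these relays, of which there are at most $2S$. It has $K\leq720S^6M$ vertices, all of depth at most $\Lambda:=SN/M^2$, so that
\begin{equation} \label{room}
K(2\Lambda+1)\leq3K\Lambda\leq N/2.
\end{equation}
At scale $L$ the offsets are smaller than $N-SL$. Consequently,
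\begin{equation} \label{depth}
\text{the vertex of an exit with offset $a'$ has depth at most $N-a'-1$.}
\end{equation}
Whether or not the relay is empty, it has at most $4S^3M^2$ edges, entrances and exits, and its value $g$ is admissible and contains only powers $w^j$ with $2<j<2N$. Moreover, $g$ covers every $j\in\{2,\ldots,2N\}$ outside the set
\[
\mathcal J:=\{j:\ 2\leq j\leq2N,\ \min(j,2N-j)\leq M^2/2\},
\]
which has at most $M^2$ elements.

\medskip
\noindent\textit{Step 2: the fast matrix.} We define a matrix $F$ through its graph. Start with a set $V$ of $2N$ vertices, which form a path
\[
y'_N\to\cdots\to y'_1\to y_1\to\cdots\to y_N.
\]
The edge $y'_1\to y_1$ has weight $-1$ and the others have weight $1$. Add a loop of weight $-q$ at $y_1$, and an edge $y_{\lceil j/2\rceil}\to y'_{\lfloor j/2\rfloor}$ of weight $q^{j^2}$ for each $j\in\mathcal J$. Call the matrix obtained so far $F_V$.

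Next, replace each relay vertex of length $\ell$ by a \textit{chain}, that is, a path on $\ell$ vertices with edges of weight $1$. Let $U$ be the set of all chain vertices. A relay edge becomes a \textit{link} from the last vertex of one chain to the first vertex of the other. An entrance with offset $a$ becomes an edge from $y_a$ to the first vertex of its chain, and an exit with offset $a'$ becomes an edge from the last vertex of its chain to $y'_{a'}$. All these keep their weights. This defines $F$ on $V\cup U$.

Every cycle passes through $y_1$, so no two cycles are disjoint. The expansion of the determinant into cycles gives
\[
P_0(w):=\det(\id-wF_V)=1+qw+\sum_{j\in\mathcal J}q^{j^2}w^j,\qquad P(w):=\det(\id-wF)=P_0(w)+g(q,w).
\]
Both polynomials have degree $2N$. For $0\leq j\leq2N$ the coefficient of $w^j$ in $P$ is $(\alpha_j+O(q))q^{j^2}$ with $\alpha_j>0$. At $w=-q^{-2j}$ the $j$th term dominates as $q\to0$, so $P(-q^{-2j})$ has sign $(-1)^j$ for all these $j$ when $q>0$ is small. We fix such a $q$. Then $P$ has $2N$ negative roots. Hence $F$ has $2N$ negative eigenvalues, and its other eigenvalues vanish.

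Since $P_0$ has degree $2N$, the matrix $F_V$ is invertible. A walk from $y'_{a'}$ to $y_a$ in its graph runs directly to $y_1$, performs a closed walk there, and then runs directly to $y_a$. Summing over walks for large $z$ we obtain the identity of rational functions
\begin{equation} \label{res}
\big((z-F_V)^{-1}\big)_{y_ay'_{a'}}=-\frac{z^{-a-a'}}{P_0(1/z)}.
\end{equation}
As $z\to0$ this is $O(|z|^{2N-a-a'})$, and hence $O(|z|^{N-a'})$.

\medskip
\noindent\textit{Step 3: borrowing the chains.} If the relay is empty we take $G=B\oplus F$. Otherwise we use a diagonal similarity to give the edges on the clean path of $B$ weight $1$. By \eqref{room} we can identify the chains with segments of this path, each directly preceded by its own \textit{buffer} of $\Lambda+1$ vertices, so that all chains and buffers are disjoint. From now on $U$ is a set of vertices of $B$.

We define a function $h\geq0$ on the vertices of $B$. Put $\eta=1/(K+1)$, and give each chain edge height $1$ and each link height $1+\eta$. For $u\in U$ let $h(u)$ be the largest total height of a path of chain edges and links that ends at $u$. Such a path has fewer than $K$ links, so $h(u)$ is strictly smaller than the depth of the corresponding relay vertex. In particular $h(u)<\Lambda$. On the buffer in front of a chain with first vertex $u$, let $h$ take the successive values $sh(u)/(\Lambda+1)$, $s=0,\ldots,\Lambda$. Elsewhere let $h=0$. For an edge $u\to v$ we then have
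\begin{equation} \label{height}
h(v)-h(u)\ \begin{cases}=1&\text{for chain edges,}\\ \geq1+\eta&\text{for links,}\\ <1&\text{for all edges of $B$ other than chain edges.}\end{cases}
\end{equation}
The last line is obvious when $h(v)=0$. When $h(v)>0$, the only edge of $B$ into $v$ comes from its predecessor on the clean path, and the line follows from the definition of $h$ on the buffers.

For $\ep>0$ put $D_\ep=\diag(\ep^{h(v)})$ and $B_\ep=\ep D_\ep^{-1}BD_\ep$, so that $(B_\ep)_{vu}=\ep^{1+h(u)-h(v)}B_{vu}$. Let $G_\ep$ be obtained from $B_\ep$ by adding the vertices $V$ and all edges of $F$ other than the chain edges. By \eqref{height} we have $G_\ep\to F\oplus0$ as $\ep\to0$. Hence $2N$ eigenvalues of $G_\ep$ converge to negative numbers.

To find the remaining $n'$ eigenvalues we take the Schur complement of the block $V$. This gives
\[
\ep^{-n'}\det(\ep\zeta-G_\ep)=\det(\ep\zeta-F_V)\,\det\big(\zeta-B-\ep^{-1}D_\ep(E+R(\ep\zeta))D_\ep^{-1}\big).
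\]
Here $E$ is the matrix of the links, and $R(z)_{vu}$ is a fixed linear combination of the functions \eqref{res} over the entrances into $v$ and the exits from $u$. By \eqref{height}, the entries of $\ep^{-1}D_\ep ED_\ep^{-1}$ are $O(\ep^\eta)$. For bounded $\zeta$, each term of $\ep^{-1}D_\ep R(\ep\zeta)D_\ep^{-1}$ is
\[
O\big(\ep^{h(v)-h(u)-1+N-a'}\big).
\]
The exponent is positive, because $h(v)\geq0$ and $h(u)<N-a'-1$ by \eqref{depth}. We conclude that
\[
\ep^{-n'}\det(\ep\zeta-G_\ep)\to\det(-F_V)\det(\zeta-B)
\]
locally uniformly in $\zeta\in\mathbb C$. By Rouch\'e's theorem, $G_\ep$ has $n'$ eigenvalues of the form $\ep(\zeta_i+o(1))$, where the $\zeta_i$ are the eigenvalues of $B$. For small $\ep$ they have negative real parts and differ from the first $2N$. Thus $G=G_\ep$ is Hurwitz.

The path $y_1\to\cdots\to y_N$ is clean, and $\|G\|_0\leq\|B\|_0+2N+M^2+4S^3M^2$. This proves $(*)$.

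\medskip
\noindent\textit{Step 4: iteration.} Start from $B=(-1)$ and apply $(*)$ with $N=2,4,\ldots,2^r$. Whenever $n_r:=2^{r+2}-3\leq n$, this gives a Hurwitz matrix of order $n_r$ with at most $n_r+CS^{18}$ entries, whose vertex set is partitioned into $r+1$ paths. Since $n_0=1$ and $n_{r+1}\leq5n_r$, a greedy choice writes $n$ as a sum of at most $C\log n$ numbers $n_r$. The corresponding direct sum is Hurwitz, has at most $n+CS^{19}$ entries, and is partitioned into at most $CS^2$ paths. We join these paths into one cycle by at most $CS^2$ new entries, small enough to keep the matrix Hurwitz. The result is irreducible. \qed

\subsection{Proof of Proposition \ref{propSelf}} \label{sec5.4}
Write $Y=X^J$, $V_I=\int_IY_tY_t^\top dt$, $V_-=V_{[-T,0]}$ and $V_+=V_{[0,T]}$. We first show that
\begin{equation} \label{doubling}
\E[\det(V_-+V_+)]\leq e^{Cr^2}\,\E[\det V_+].
\end{equation}
By Andr\'eief's identity, $r!\det V_I=\int_{I^r}\Delta(t)^2dt$ with $\Delta(t)=\det(Y_{t_1},\ldots,Y_{t_r})$. For fixed $t$, the variable $\Delta(t)$ is a homogeneous polynomial $\sum_\alpha p_\alpha g^\alpha$ of degree $r$ in at most $r^2$ independent standard normal variables. It has at most $r^{2r}$ terms, and $\E[g^{2\alpha}]\leq(2r)^r$. Its projection $\Phi(t)$ on the $r$th Wiener chaos satisfies $\E[\Phi(t)^2]=\sum_\alpha\alpha!\,p_\alpha^2$. Hence
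\begin{equation} \label{chaos}
\E[\Phi(t)^2]\leq\E[\Delta(t)^2]\leq(2r^3)^r\,\E[\Phi(t)^2].
\end{equation}
Let $f\succeq0$ be the spectral density of $Y$, so that $\E[Y_sY_t^\top]=\int e^{\mathrm i\omega(s-t)}f(\omega)d\omega$. Wick's formula gives, with a sum over three permutations,
\begin{align*}
\E[\Phi(t)^2]&=\sum_{\sigma_1,\sigma_2,\sigma_3}\sgn(\sigma_1\sigma_2)\prod_{a=1}^r\E\Big[Y^a_{t_{\sigma_1(a)}}Y^{\sigma_3(a)}_{t_{\sigma_2\sigma_3(a)}}\Big]\\
&=\int_{\R^r}\big|\det(e^{\mathrm i\omega_at_b})_{a,b}\big|^2\det\big(f_{ab}(\omega_a)\big)_{a,b}\,d\omega.
\end{align*}
We may replace the last determinant by its average $\mu(\omega)$ over all permutations of $\omega_1,\ldots,\omega_r$. This average is multilinear in the matrices $f(\omega_a)$, and it equals $|\det(z_1,\ldots,z_r)|^2/r!$ when $f(\omega_a)=z_az_a^*$. Hence $\mu\geq0$. A second use of Andr\'eief's identity yields
\[
\int_{I^r}\E[\Phi(t)^2]\,dt=r!\int_{\R^r}\det G_I(\omega)\,\mu(\omega)\,d\omega,
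\]
where $G_I(\omega)$ is the Gram matrix of the functions $e^{\mathrm i\omega_at}$ in $L^2(I,dt)$.

The Tur\'an-Nazarov inequality \cite{N94} states that $\sup_I|p|\leq(C|I|/|E|)^{r-1}\sup_E|p|$ for every linear combination $p$ of these functions, every interval $I$ and every set $E\subset I$ of positive measure. We take $I=[-T,T]$ and let $E$ be the part of $[0,T]$ where $|p|^2$ is at most twice its mean over $[0,T]$. Then $|E|\geq T/2$, and we get $G_{[-T,T]}\preceq C^rG_{[0,T]}$. Together with \eqref{chaos} this proves \eqref{doubling}.

By the Carbery-Wright inequality \cite{CW01}, a non-negative polynomial $Z$ of degree at most $2r$ in Gaussian variables satisfies $\P(Z<x\E[Z])\leq Crx^{1/(2r)}$ for all $x>0$. This extends to $Z=\det V_\pm$ by approximation with Riemann sums. The matrices $V_-$ and $V_+$ have the same law. So \eqref{doubling} and Markov's inequality show that
\begin{equation} \label{good}
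\det(V_-+V_+)\leq\rho\min\{\det V_-,\det V_+\},\qquad\rho:=e^{Cr(r+u)},
\end{equation}
with probability at least $1-e^{-u}/2$.

We finish with the method of mixtures \cite{PKL09}. Put $\xi=\int_0^TY_tdW_t^i$ and $\Gamma=V_-/\rho$. Conditionally on the past up to time $0$, the variable $\exp(v^\top\xi-v^\top V_+v/2)$ has mean at most one for each $v\in\R^r$. Integrating over $v\sim\cN(0,\Gamma^{-1})$ and using Markov's inequality, we find that
\[
\xi^\top(\Gamma+V_+)^{-1}\xi\leq\log\frac{\det(\Gamma+V_+)}{\det\Gamma}+2u+2\log2
\]
with probability at least $1-e^{-u}/2$. On the event \eqref{good} the ratio of determinants is at most $\rho^{r+1}$. On this event we also have $\det(\id+V_+^{-1}V_-)\leq\rho$, whence $\Gamma\preceq V_+$ and $Q_i(J)\leq2\xi^\top(\Gamma+V_+)^{-1}\xi$. The proposition follows. \qed

\subsection{Proof of Theorem \ref{thmLower}} \label{sec5.5}
Fix an estimator $\wA$ and write $\nu=\nu(d,k)$. It is enough to find a prior on $\cA(d,k)$ under which the loss exceeds the stated bound with probability at least $1/2$.

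\medskip
\noindent\textit{Step 1: the term $d/T$.} Let $A_0=\diag(a_i)$, where the $a_i$ are independent and uniform on $\{1/T,2/T\}$, and put $\xi_i=T^{-2}\int_0^T(X_t^i)^2dt$. The pairs $(a_i,X^i)$ are i.i.d., and the two possible laws of $X^i$ are equivalent. By Brownian scaling there is a universal $c>0$ such that, with probability at least $1/2$, both posterior probabilities of $a_i$ and the variable $\xi_i$ exceed $c$. For such an index $i$, the triangle inequality shows that
\[
\int_0^T\big((\wA X_t)^i-a_iX_t^i\big)^2dt\geq c/4
\]
for at least one of the two values of $a_i$. Given $X$ the $a_i$ are independent. Two applications of Chebyshev's inequality therefore give $\cR_T(d,k)\geq cd/T$ for $d\geq d_0$.

From now on we may assume that $\nu\log d\geq C_1d$, where $C_1$ is a large universal constant.

\medskip
\noindent\textit{Step 2: balancing an extremal matrix.} Take $A\in\cA(d,k)$ with $\nu$ interactions, and $\sigma$ as in \eqref{sigma}. At most $k$ entries are not of the form \eqref{sigma}. Hence there are at least $\nu-2k$ indices $i$ such that $\sigma(i)\neq i$ and $A_{i\sigma(i)}$ is the only entry of row $i$. Among them we choose greedily a set $I$ that is disjoint from $J:=\sigma(I)$ and has
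\[
m:=|I|\geq(\nu-2k)/3\geq\nu/4
\]
elements. For $d\geq d_0$ we have $m\geq\sqrt d$, and so $m\log m\geq\nu\log d/8\geq C_1d/8$.

Delete all entries that connect different components. This affects neither the spectrum nor the entries \eqref{sigma}. After a small generic change of the remaining entries, $A$ satisfies (H), and $(A^\ell)_{jj'}\neq0$ whenever the graph distance from $j'$ to $j$ is $\ell<\infty$. The matrix
\[
\Theta_{jj'}:=\int_0^\infty\big((e^{-tA})_{jj'}\big)^2dt,\qquad j,j'\notin I,
\]
is then block diagonal, with one strictly positive block for each component. If $D$ is diagonal, replacing $A$ by $DAD^{-1}$ multiplies $\Theta_{jj'}$ by $D_{jj}^2/D_{j'j'}^2$. We take $(D_{jj}^{-2})_{j\notin I}$ to be a Perron eigenvector on each block, which makes the row sums of $\Theta$ constant on each block. Multiplying each component of $A$ by its constant makes all row sums equal to one. The values $D_{ii}$, $i\in I$, do not affect $\Theta$ and are still free. Hence we may assume that
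\begin{equation} \label{balance}
\sum_{j'\notin I}\Theta_{jj'}=1\quad\text{for }j\notin I,\qquad A_{i\sigma(i)}=-1\quad\text{for }i\in I.
\end{equation}

\noindent\textit{Step 3: the prior.} Let $\psi$ be a uniform permutation of $J$, and let $P_\psi$ be the permutation matrix that sends $e_j$ to $e_{\psi(j)}$ for $j\in J$ and fixes the other basis vectors. Independently, let $\rho_j$, $j\in J$, be i.i.d.\ uniform on $[1,2]$. Put $\theta=\log m/(10T)$. For a small $\delta>0$ let $D$ be the diagonal matrix with entries $\rho_j$ on $J$, $\theta/\delta$ on $I$ and $1$ elsewhere. We set
\[
A_0=\delta\,P_\psi DAD^{-1}P_\psi^{-1}\in\cA(d,k).
\]
Then $X_0=\delta^{-1/2}P_\psi DZ$, where conditionally on $(\psi,\rho)$
\[
Z\sim\cN(0,\Sigma_\rho),\qquad\Sigma_\rho=\int_0^\infty e^{-tA}D^{-2}e^{-tA^\top}dt.
\]
Let $\Sigma_1$ correspond to $\rho\equiv1$. Then $\Sigma_1/4\preceq\Sigma_\rho\preceq\Sigma_1$, and $\Sigma_1$ stays bounded as $\delta\to0$. By \eqref{balance} we have $1/4\leq(\Sigma_\rho)_{jj}\leq2$ for $j\in J$ and small $\delta$.

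By stationarity, $A_0X_t$ has the law of $\delta^{1/2}P_\psi DAZ$. So the drift of each coordinate outside $I$ has second moment $O(\delta)$ as $\delta\to0$, uniformly in $(\psi,\rho)$. Let $\Q$ be the joint law of $(\psi,\rho,X)$ obtained by keeping $X_0$ and setting these drifts to zero on $[0,T]$. By Girsanov's theorem and Pinsker's inequality, we can fix $\delta$ so small that $\Q$ is within total variation distance $1/8$ of the true joint law.

Under $\Q$ we have $X^j=X_0^j+W^j$ for $j\notin I$. For $i\in I$ we have $-(A_0X)^i=\theta\rho_{\sigma(i)}^{-1}X^{\psi\sigma(i)}$, and therefore
\[
X_t^i=X_0^i+\theta\delta^{-1/2}Z_{\sigma(i)}t+U_t^i,\qquad U_t^i:=\frac{\theta}{\rho_{\sigma(i)}}\int_0^tW_s^{\psi\sigma(i)}ds+W_t^i.
\]
Put $Y_{\psi(j)}=\rho_jZ_j$ for $j\in J$. Then $X$ is a function of $\Xi:=(Z,Y,(W^j)_{j\notin I},(U^i)_{i\in I})$.

\medskip
\noindent\textit{Step 4: the permutation cannot be recovered.} The mutual information $\mathcal I$ between $\psi$ and $\Xi$ under $\Q$ is at most the mean Kullback-Leibler divergence of the law of $\Xi$ given $\psi$ from any fixed reference law. We choose the product law under which $Z\sim\cN(0,\Sigma_1)$, $Y$ is standard normal, the $W^j$ are Brownian motions, and each $U^i$ is distributed as $\theta\int_0^\cdot\widetilde W_sds+\widetilde W'$ for two further independent Brownian motions $\widetilde W,\widetilde W'$.

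Given $\psi$, the pair $(Z,Y)$ determines $\rho$, and its density is the $\cN(0,\Sigma_\rho)$ density at $Z$ divided by $\prod_{j\in J}|Z_j|$. The divergence of $\cN(0,\Sigma_\rho)$ from $\cN(0,\Sigma_1)$ is at most $d\log2$. So this pair contributes at most
\[
d\log2+\sum_{j\in J}\E\Big[-\log|Z_j|+\tfrac12\rho_j^2Z_j^2+\tfrac12\log(2\pi)\Big]\leq Cd.
\]
Next, let $\lambda_l=T^2\pi^{-2}(l-1/2)^{-2}$ and $\phi_l$, $l\geq1$, be the eigenvalues and eigenfunctions of the Brownian covariance on $[0,T]$. Given $\psi$, $Z$, $Y$ and $(W^j)_{j\notin I}$, the coefficients $\int\phi_l\,dU^i$ are independent $\cN(\mu_{il},1)$ variables, and $\E[\mu_{il}^2]\leq\theta^2\lambda_l$. Under the reference law they are independent $\cN(0,1+\theta^2\lambda_l)$ variables. Thus each $U^i$ contributes at most
\[
\tfrac12\sum_{l\geq1}\log(1+\theta^2\lambda_l)=\tfrac12\log\cosh(\theta T)\leq\tfrac1{20}\log m.
\]
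If $C_1$ is large enough, we conclude that $\mathcal I+\log2\leq\frac1{10}m\log m$.

A fixed map $J\to J$ agrees with $\psi$ at $m/2$ or more points with probability at most $2^mm^{m/2}/m!\leq m^{-2m/5}$. By Fano's inequality, any map $\widehat\psi:J\to J$ computed from $X$ satisfies
\begin{equation} \label{fano}
\Q\big(\widehat\psi\text{ and }\psi\text{ agree at $m/2$ or more points}\big)\leq\frac{\mathcal I+\log2}{\frac25m\log m}\leq\frac14.
\end{equation}

\noindent\textit{Step 5: a small loss would reveal it.} For $j\in J$ consider the set of functions
\[
\mathcal F_j:=\{\beta+\alpha(X^j-X_0^j):\ \beta\in\R,\ \theta/2\leq\alpha\leq\theta\}\subset L^2([0,T],dt).
\]
Note that $-(A_0X)^i\in\mathcal F_{\psi\sigma(i)}$ for $i\in I$, and that $X^j-X_0^j=W^j$ under $\Q$. Fix $j\neq j'$ in $J$ and condition on $W^{j'}$. By eigenvalue interlacing, the squared distance from $W^j$ to the span of $1$ and $W^{j'}$ stochastically dominates $\lambda_{r+2}\chi_r^2$ for every $r$. For $r=\lceil48\log m\rceil$ we have $\P(\chi_r^2\leq r/2)\leq e^{-r/16}\leq m^{-3}$. Hence, with $\Q$-probability at least $1-1/m$, the squared distance between any two of the sets $\mathcal F_j$ is at least
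\[
(\theta/2)^2\lambda_{r+2}\,r/2\geq c\log m.
\]
For $i\in I$ let $\widehat\psi(\sigma(i))$ be the index of a set $\mathcal F_j$ closest to $-(\wA X)^i$. On the above event, each error of $\widehat\psi$ contributes at least $(c/4)\log m$ to $T\|(\wA-A_0)X\|_{L^2}^2$. By \eqref{fano},
\[
T\|(\wA-A_0)X\|_{L^2}^2\geq\frac c8\,m\log m\geq\frac c{64}\,\nu\log d
\]
with $\Q$-probability at least $3/4-1/m$. Under the true law this probability is at least $5/8-1/m\geq1/2$. Together with Step 1 this proves the theorem. \qed

\end{document}
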